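# Short proofs for data-informed posterior approximation in Bayesian linear inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The posterior of a Bayesian linear inverse problem can be approximated by restricting the data-misfit Hessian to a Krylov subspace. For finite-dimensional Gaussian problems with positive definite covariances, H. Li recently bounded the Förstner distance and the Kullback–Leibler divergence of such an approximation, in exact arithmetic and up to the breakdown of the iteration. We give a short, self-contained proof of both bounds under the same assumptions. In a suitable basis the approximate precision is block diagonal and shares its leading block with the exact one, and each error term can then be estimated in a few lines. The resulting divergence bound is slightly sharper. We also shorten the proof of the correspondence between the data and parameter spaces on which the method rests.

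**Keywords.** Bayesian inverse problem, posterior approximation, Golub–Kahan bidiagonalization, Förstner distance, Kullback–Leibler divergence

**Contents.** 1 Introduction · 2 Data-informed geometry of the parameter space · 3 Block structure of the Krylov approximation · 4 Error of the approximate posterior · 5 An explicit example · 6 Conclusion · A Proofs of auxiliary lemmas

## 1 Introduction

In imaging, tomography and geophysics, the quantity of interest is usually observed only indirectly and with noise. A discretized linear problem of this kind reads

$$y=Gx+\eta,\qquad \eta\sim\mathcal N(0,\Gamma),$$

with $G\in\mathbb R^{m\times n}$. In the Bayesian treatment [11], the unknown receives a prior $\mathcal N(0,\lambda^{-1}\Sigma)$ independent of $\eta$. Throughout, $\Gamma$ and $\Sigma$ are symmetric positive definite and $\lambda>0$ is arbitrary. The posterior is $\pi=\mathcal N(x_\lambda,C_\lambda)$, where

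$$C_\lambda=(H+\lambda\Sigma^{-1})^{-1},\qquad x_\lambda=C_\lambda G^\top\Gamma^{-1}y,\qquad H=G^\top\Gamma^{-1}G. \tag{1.1}$$

For large $n$ the matrix $C_\lambda$ cannot be formed, and a common remedy is to replace $H$ by a matrix of low rank. Flath et al. [3] use the leading eigenvectors of the prior-preconditioned Hessian, and Spantini et al. [10] prove optimality properties of this choice. Krylov methods avoid the eigenvalue computation. Chung and Saibaba [2] developed a generalized Golub–Kahan process for the posterior mean. Saibaba, Chung and Petroske [9] used it to approximate the whole posterior and bounded the Kullback–Leibler (KL) divergence of the result.

Li [7] formulates the iteration in a quotient of $\mathbb R^m$, called the data space. Two theorems carry his analysis. A correspondence theorem [7, Theorem 2.1] embeds the data space isometrically in the parameter space and matches their spectra. An accuracy theorem [7, Theorem 4.1] bounds the error of the $k$th approximation $\widehat\pi_k=\mathcal N(\widehat x_\lambda^{(k)},\widehat C_\lambda^{(k)})$, at every step up to breakdown:

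$$d_F(C_\lambda,\widehat C_\lambda^{(k)})\le\frac{\gamma_k}{\lambda},\qquad
D_{\rm KL}(\widehat\pi_k\|\pi)\le\frac1{2\lambda}\left(\zeta_k+\frac{\alpha_1^2\beta_1^2\gamma_k^2}{\lambda(\lambda+\gamma_k)}\right). \tag{1.2}$$

Here $\alpha_1,\beta_1$ are the first coefficients of the iteration, and $\zeta_k,\gamma_k$ are the trace and Frobenius norm of the prior-preconditioned error in $H$. For $\lambda=1$, the second inequality is [9, Theorem 3.3]. The only proof of both inequalities known to us is the one in [7]. It uses the Woodbury identity, Cauchy interlacing, a lemma on the Lanczos structure of the error, and a perturbation lemma for resolvents derived from operator monotonicity.

Related estimates are known in other settings. For sparse variational Gaussian processes, Burt et al. [1, Lemma 1] bound the divergence by a trace term plus a data term. Their data term is of first order in the approximation error, whereas the one in (1.2) is quadratic. Xun [12, Theorem 2.1] identifies the mean part of that divergence with an energy-norm distance to the subspace. For conjugate gradients, Meurant and Tichý [8] bound the energy-norm error through Gauss–Radau quadrature. Our estimate of the mean is a two-term version of their bound, and we prove it directly.

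In this paper we derive (1.2) from a single $2\times2$ block partition. The main simplification concerns the mean. Its residual is orthogonal to the right-hand side, and the error has opposite inner products with these two vectors, so one use of the Cauchy–Schwarz inequality replaces the resolvent estimates. Our contributions, all in exact arithmetic, are the following.

- We prove both inequalities in (1.2) without any of the four tools listed above. The denominator $\lambda(\lambda+\gamma_k)$ improves to $2\lambda^2+\gamma_k^2$.
- We obtain the recurrences for $\zeta_k$ and $\gamma_k$ by reading off the entries of a tridiagonal matrix.
- We prove the correspondence theorem from one adjoint identity, with no auxiliary formulas for the posterior.

No result of [7] or of the other cited papers is used in the proofs.

Section 2 treats the correspondence theorem. Section 3 recalls the iteration and derives the block partition, and Section 4 proves the accuracy theorem. Section 5 tests the constants on a small example, and Section 6 concludes.

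## 2 Data-informed geometry of the parameter space

We begin with the geometry, which supplies the basis used later. We write $\langle u,v\rangle_B=u^\top Bv$, and $A\succeq B$ when $A-B$ is positive semidefinite. The symbols $\|\cdot\|_2$ and $\|\cdot\|_F$ denote the Euclidean (or spectral) norm and the Frobenius norm. Put

$$J=\Sigma G^\top,\qquad M=GJ=G\Sigma G^\top .$$

The *data space* is $\mathbb R^m/\ker M$ with the inner product $\langle[u],[v]\rangle_M=u^\top Mv$. The *parameter space* is $\mathbb R^n$ with $\langle\cdot,\cdot\rangle_{\Sigma^{-1}}$. They are linked by the identity

$$\langle Ju,x\rangle_{\Sigma^{-1}}=u^\top Gx,\qquad u\in\mathbb R^m,\ x\in\mathbb R^n. \tag{2.1}$$

The next statement is [7, Theorem 2.1].

**Theorem 2.1 (Correspondence).** *Let $\iota([u])=Ju$.*

*(a) The map $\iota$ is a well-defined, injective linear isometry from the data space into the parameter space.*

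*(b) There is a $\Sigma^{-1}$-orthogonal decomposition $\mathbb R^n=\operatorname{Im}\iota\oplus\ker G$, and $x_\lambda\in\operatorname{Im}\iota=\operatorname{Im}J$.*

*(c) Let $(\mu_i,\hat w_i)$, $1\le i\le l$, be a complete $M$-orthonormal system of eigenpairs of the pencil $(M,\Gamma)$ with nonzero eigenvalues. Then $l=\operatorname{rank}G$, and the pairs $(\mu_i,\iota([\hat w_i]))$ are a complete $\Sigma^{-1}$-orthonormal system of eigenpairs of $(H,\Sigma^{-1})$ with nonzero eigenvalues.*

**Proof.** (a) Taking $x=Jv$ in (2.1) gives $\langle Ju,Jv\rangle_{\Sigma^{-1}}=u^\top Mv$. In particular $\ker J=\ker M$.

(b) By (2.1), $x$ is orthogonal to $\operatorname{Im}J$ exactly when $Gx=0$. By (1.1), $\lambda x_\lambda=J\Gamma^{-1}(y-Gx_\lambda)$.

(c) Since $\Gamma$ is positive definite, $l=\operatorname{rank}M$, which equals $\operatorname{rank}J=\operatorname{rank}G$ by (a). Hence the $J\hat w_i$ form an orthonormal basis of $\operatorname{Im}\iota$. They satisfy

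$$HJ\hat w_i=G^\top\Gamma^{-1}M\hat w_i=\mu_iG^\top\hat w_i=\mu_i\Sigma^{-1}J\hat w_i .$$

The system is complete because $H$ vanishes on the complement $\ker G$. ∎

**Remark 2.1.** The duality between the two pencils predates [7]; see [10] and the survey [6]. The computations above also occur in [7]. The saving is that (b) and (c) need neither a data-space formula for $x_\lambda$ nor a converse construction of eigenvectors.

## 3 Block structure of the Krylov approximation

We now define the approximate posterior and express it in a basis adapted to the iteration.

### 3.1 The bidiagonalization process

Assume $G^\top\Gamma^{-1}y\ne0$, which is the condition for the iteration to take a first step. With $v_0=0$, the quotient-space Golub–Kahan process of [7] is

$$\beta_1u_1=y,\qquad \alpha_iv_i=\Gamma^{-1}u_i-\beta_iv_{i-1},\qquad \beta_{i+1}u_{i+1}=Mv_i-\alpha_iu_i. \tag{3.1}$$

Each $\alpha_i$ is the $M$-seminorm of the corresponding right-hand side, and each $\beta_i$ is its $\Gamma^{-1}$-norm. The breakdown step $k_b$ is the first $k\ge1$ with $\alpha_{k+1}\beta_{k+1}=0$. At that step we set $v_{k_b+1}=0$. If $\beta_{k_b+1}=0$, we also set $u_{k_b+1}=0$ and $\alpha_{k_b+1}=0$.

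The orthogonality of these vectors is classical [5]. The short induction is included in Appendix A.

**Lemma 3.1.** *The vectors $v_1,\dots,v_{k_b}$ are $M$-orthonormal, and the nonzero vectors among $u_1,\dots,u_{k_b+1}$ are $\Gamma^{-1}$-orthonormal.*

Fix $1\le k\le k_b$. Let $V_k=(v_1,\dots,v_k)$ and $U_{k+1}=(u_1,\dots,u_{k+1})$. Let $B_k\in\mathbb R^{(k+1)\times k}$ be lower bidiagonal, with diagonal $\alpha_1,\dots,\alpha_k$ and subdiagonal $\beta_2,\dots,\beta_{k+1}$, and put $T_k=B_k^\top B_k$. The approximation $\widehat\pi_k$ is obtained from (1.1) by changing the Hessian:

$$\widehat H_k=G^\top V_kT_kV_k^\top G,\qquad \widehat C_\lambda^{(k)}=(\widehat H_k+\lambda\Sigma^{-1})^{-1},\qquad \widehat x_\lambda^{(k)}=\widehat C_\lambda^{(k)}G^\top\Gamma^{-1}y .$$

The error in the Hessian is measured by

$$\zeta_k=\operatorname{Tr}\big(\Sigma^{1/2}(H-\widehat H_k)\Sigma^{1/2}\big),\qquad \gamma_k=\big\|\Sigma^{1/2}(H-\widehat H_k)\Sigma^{1/2}\big\|_F .$$

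### 3.2 A data-informed basis

By Lemma 3.1 and Theorem 2.1(a), the vectors $w_i=Jv_i$, $i\le k$, are $\Sigma^{-1}$-orthonormal. Complete them to a basis $W=(w_1,\dots,w_n)$ with $W^\top\Sigma^{-1}W=I$. The following proposition contains all that the accuracy theorem needs from the iteration.

**Proposition 3.1.** *There are blocks $L$ and $K$ such that*

$$W^\top HW=\begin{pmatrix}T_k&L\\L^\top&K\end{pmatrix},\qquad W^\top\widehat H_kW=\begin{pmatrix}T_k&0\\0&0\end{pmatrix},\qquad W^\top G^\top\Gamma^{-1}y=\alpha_1\beta_1e_1. \tag{3.2}$$

*Moreover, $\zeta_k=\operatorname{Tr}K$ and $\gamma_k^2=2\|L\|_F^2+\|K\|_F^2$.*

**Proof.** By (3.1), the first $k$ columns of $GW$ are $MV_k=U_{k+1}B_k$. Lemma 3.1 then shows that the leading block of $W^\top HW$ is $B_k^\top B_k$. (If $u_{k+1}=0$, the last row of $B_k$ is zero.) By (2.1), $V_k^\top GW=(I_k\ \ 0)$. This gives the second identity, and also the third since $\Gamma^{-1}y=\alpha_1\beta_1v_1$. Finally, $\Sigma^{-1/2}W$ is an orthogonal matrix, so $\zeta_k$ and $\gamma_k$ are the trace and Frobenius norm of $W^\top(H-\widehat H_k)W$. ∎

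**Remark 3.1.** By (3.2),

$$\zeta_k=\operatorname{Tr}(H\Sigma)-\operatorname{Tr}T_k,\qquad \gamma_k^2=\operatorname{Tr}(H\Sigma H\Sigma)-\|T_k\|_F^2 .$$

The tridiagonal matrix $T_{k+1}$ borders $T_k$ with the diagonal entry $\alpha_{k+1}^2+\beta_{k+2}^2$ and two entries $\alpha_{k+1}\beta_{k+1}$. Hence, for $1\le k<k_b$,

$$\zeta_{k+1}=\zeta_k-(\alpha_{k+1}^2+\beta_{k+2}^2),\qquad \gamma_{k+1}^2=\gamma_k^2-2\alpha_{k+1}^2\beta_{k+1}^2-(\alpha_{k+1}^2+\beta_{k+2}^2)^2 .$$

These are the recurrences of [9] and [7, Lemma 4.1]. If they are started at $k=0$, as in [7], the term $2\alpha_1^2\beta_1^2$ must be omitted, because $T_1$ has no off-diagonal entries. This does not affect (1.2), where $\gamma_k$ is defined as a norm.

## 4 Error of the approximate posterior

This section proves the accuracy theorem and then records a refinement that follows from the same argument.

### 4.1 Bounds for the Förstner distance and the KL divergence

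Let $C_1,C_2$ be positive definite of order $n$, and let $\sigma_1,\dots,\sigma_n$ be the eigenvalues of $C_2^{-1}C_1$. The Förstner distance [4] is given by $d_F^2(C_1,C_2)=\sum_i\log^2\sigma_i$. For $\pi_j=\mathcal N(m_j,C_j)$,

$$2D_{\rm KL}(\pi_1\|\pi_2)=\operatorname{Tr}(C_2^{-1}C_1)-n-\log\det(C_2^{-1}C_1)+\|m_1-m_2\|_{C_2^{-1}}^2 .$$

Both quantities are unchanged by an invertible linear change of variables. The distance $d_F$ is also unchanged when both matrices are inverted.

**Theorem 4.1 (Accuracy).** *For every $\lambda>0$ and $1\le k\le k_b$,*

$$d_F(C_\lambda,\widehat C_\lambda^{(k)})\le\frac{\gamma_k}{\lambda},\qquad
D_{\rm KL}(\widehat\pi_k\|\pi)\le\frac1{2\lambda}\left(\zeta_k+\frac{\alpha_1^2\beta_1^2\gamma_k^2}{2\lambda^2+\gamma_k^2}\right). \tag{4.1}$$

*In particular (1.2) holds, since $2\lambda^2+\gamma_k^2\ge\lambda(\lambda+\gamma_k)$.*

**Proof.** Substitute $x=\lambda^{-1/2}Wz$. By (3.2), $\pi$ and $\widehat\pi_k$ become $\mathcal N(X^{-1}b,X^{-1})$ and $\mathcal N(Y^{-1}b,Y^{-1})$, where

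$$X=\begin{pmatrix}S&L/\lambda\\L^\top/\lambda&I+K/\lambda\end{pmatrix},\qquad Y=\begin{pmatrix}S&0\\0&I\end{pmatrix},\qquad S=I+\frac{T_k}\lambda,\qquad b=\frac{\alpha_1\beta_1}{\sqrt\lambda}\,e_1 .$$

Here $X\succeq I$, $Y\succeq I$ and $\|X-Y\|_F=\gamma_k/\lambda$.

*The Förstner distance.* Let $s_i$ be the singular values of $R=Y^{-1/2}X^{1/2}$, so that the $s_i^2$ are the eigenvalues of $Y^{-1}X$. The matrix $R-R^{-\top}$ has singular values $|s_i-s_i^{-1}|$. Moreover $|2\log s|\le|s-s^{-1}|$, because $|t|\le|\sinh t|$. Therefore

$$d_F(X,Y)\le\|R-R^{-\top}\|_F=\|Y^{-1/2}(X-Y)X^{-1/2}\|_F\le\gamma_k/\lambda .$$

*The covariance terms of the divergence.* Block multiplication gives

$$XY^{-1}=\begin{pmatrix}I&L/\lambda\\L^\top S^{-1}/\lambda&I+K/\lambda\end{pmatrix}, \tag{4.2}$$

so $\operatorname{Tr}(XY^{-1})-n=\zeta_k/\lambda$. Next, $\det X$ is the sum of all principal minors of $X-I\succeq0$, counting the empty minor as $1$. The minors inside the leading block sum to $\det S=\det Y$, and the others are nonnegative. Thus $\det X\ge\det Y$, and

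$$2D_{\rm KL}(\widehat\pi_k\|\pi)\le\zeta_k/\lambda+\varepsilon, \tag{4.3}$$

where $\varepsilon=h^\top Xh$, $h=\hat z-X^{-1}b$ and $\hat z=Y^{-1}b$.

*The mean term.* Let $r=Xh=X\hat z-b$, and take any $\kappa\ge\|L\|_2/\lambda$. Since $r=(XY^{-1}-I)b$, formula (4.2) shows that the first $k$ entries of $r$ vanish and that $\|r\|_2\le\kappa\|b\|_2$. Both $b$ and $\hat z$ are supported on the first $k$ entries, so $r$ is orthogonal to both. Consequently

$$h^\top r=\varepsilon,\qquad h^\top b=h^\top(X\hat z-r)=r^\top\hat z-\varepsilon=-\varepsilon .$$

Since $\|h\|_2^2\le\varepsilon$ and $r\perp b$, the Cauchy–Schwarz inequality gives

$$(1+\kappa^2)\,\varepsilon=h^\top(r-\kappa^2b)\le\sqrt{\varepsilon}\,\sqrt{\kappa^2+\kappa^4}\,\|b\|_2 .$$

It follows that

$$\varepsilon\le\frac{\kappa^2}{1+\kappa^2}\cdot\frac{\alpha_1^2\beta_1^2}{\lambda}. \tag{4.4}$$

By Proposition 3.1 we may take $\kappa^2=\gamma_k^2/(2\lambda^2)$. Then (4.3) and (4.4) give (4.1). ∎

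**Remark 4.1.** The scalar inequality used for $d_F$ is the inequality $\log^2t\le t+t^{-1}-2$ of [7], with $t=s^2$. The factorization of $R-R^{-\top}$ replaces the trace computation made there. Estimate (4.4) is related to [8, Theorem 1 and (12)], which bounds the squared energy error of conjugate gradients for a matrix $X\succeq I$ by $(\sum_{j=0}^k\|r_j\|_2^{-2})^{-1}$, where the $r_j$ are the residuals. Our estimate corresponds to keeping only the terms $j=0$ and $j=k$.

### 4.2 A sharper bound for the mean

The proof above never uses the form of the coupling block $L$. The next lemma, proved in Appendix A, determines its norm.

**Lemma 4.1.** *For $1\le k\le k_b$, the block $L$ in (3.2) satisfies $\|L\|_2=\delta_k$, where $\delta_k=\alpha_{k+1}\beta_{k+1}$.*

**Corollary 4.1.** *For every $\lambda>0$ and $1\le k\le k_b$,*

$$D_{\rm KL}(\widehat\pi_k\|\pi)\le\frac1{2\lambda}\left(\zeta_k+\frac{\alpha_1^2\beta_1^2\delta_k^2}{\lambda^2+\delta_k^2}\right).$$

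*At breakdown the mean is exact: $\widehat x_\lambda^{(k_b)}=x_\lambda$.*

**Proof.** Take $\kappa=\delta_k/\lambda$ in (4.4) and use (4.3). For $k=k_b$ this gives $\varepsilon=0$. ∎

This bound involves only $\zeta_k$ and coefficients that the iteration has already produced. It does not require the number $\operatorname{Tr}(H\Sigma H\Sigma)$, which is needed to evaluate $\gamma_k$.

## 5 An explicit example

A problem with two unknowns shows that neither bound in (4.1) can be improved by a constant factor. For $t,\beta>0$, take

$$\Sigma=\Gamma=I_2,\qquad G=\begin{pmatrix}1&0\\1&t\end{pmatrix},\qquad y=\beta e_1,\qquad k=1 .$$

The iteration gives $\beta_1=\beta$, $\alpha_1=\beta_2=1$ and $\alpha_2=t$, and we may take $W=I$. Thus $T_1=2$, $L=t$ and $K=t^2$, so that $\zeta_1=t^2$ and $\gamma_1^2=2t^2+t^4$.

As $\lambda\to\infty$, we have $Y^{-1/2}XY^{-1/2}=I+(H-\widehat H_1)/\lambda+O(\lambda^{-2})$. Hence $\lambda\,d_F\to\gamma_1$, and the first bound is asymptotically attained.

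The mean term equals

$$\varepsilon=r^\top X^{-1}r=\frac{\beta^2t^2}{(\lambda+2)\big(\lambda(\lambda+2)+t^2(\lambda+1)\big)},$$

and the covariance terms do not depend on $\beta$. Let first $\beta\to\infty$ and then $\lambda\to\infty$. The ratio of the divergence to its bound in (4.1) tends to $2/(2+t^2)$, which approaches $1$ as $t\to0$. For the bound in (1.2), the corresponding limit is $1/(2+t^2)$.

## 6 Conclusion

We have reproved the correspondence and accuracy theorems of [7] under their original assumptions, with a slightly sharper divergence bound. The accuracy theorem rests on two facts: the approximate Hessian is the compression of the exact one to a subspace, and this subspace contains $\Sigma G^\top\Gamma^{-1}y$. The Krylov recurrence serves only to produce such a subspace and to make the error quantities computable. Our arguments assume exact orthogonality, and the effect of rounding errors on the bounds is a separate question.

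## A Proofs of auxiliary lemmas

**Proof of Lemma 3.1.** The vectors are normalized by construction. Evaluating $u_i^\top\Gamma^{-1}Mv_j$ with each of the two recurrences in (3.1) gives

$$\langle u_i,\ \alpha_ju_j+\beta_{j+1}u_{j+1}\rangle_{\Gamma^{-1}}=\langle\alpha_iv_i+\beta_iv_{i-1},\ v_j\rangle_M .$$

Suppose that $u_1,\dots,u_p$ and $v_1,\dots,v_p$ are orthonormal in their respective inner products, as they are for $p=1$. Taking $j=p$ and $i\le p$ gives $\beta_{p+1}\langle u_i,u_{p+1}\rangle_{\Gamma^{-1}}=0$. If $p<k_b$, then taking $i=p+1$ and $j\le p$ gives $\alpha_{p+1}\langle v_{p+1},v_j\rangle_M=0$. The lemma follows by induction. ∎

**Proof of Lemma 4.1.** By (3.1), $J\Gamma^{-1}u_i=\alpha_iJv_i+\beta_iJv_{i-1}$ for $i\le k+1$. This remains true at breakdown because $\ker J=\ker M$. For $j\le k$,

$$\Sigma Hw_j=J\Gamma^{-1}Mv_j=J\Gamma^{-1}(\alpha_ju_j+\beta_{j+1}u_{j+1})\in\alpha_{j+1}\beta_{j+1}Jv_{j+1}+\operatorname{span}\{w_1,\dots,w_j\}.$$

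Row $j$ of $L$ lists the coordinates of $\Sigma Hw_j$ along $w_{k+1},\dots,w_n$. All rows with $j<k$ therefore vanish, and so does row $k$ if $k=k_b$. If $k<k_b$, then $Jv_{k+1}$ is a unit vector orthogonal to $w_1,\dots,w_k$, so row $k$ has norm $\delta_k$. ∎

## References

[1] D. R. Burt, C. E. Rasmussen and M. van der Wilk. Rates of convergence for sparse variational Gaussian process regression. *Proc. ICML*, 2019. arXiv:1903.03571.

[2] J. Chung and A. K. Saibaba. Generalized hybrid iterative methods for large-scale Bayesian inverse problems. *SIAM J. Sci. Comput.* 39, 2017. arXiv:1607.03943.

[3] H. P. Flath, L. C. Wilcox, V. Akçelik, J. Hill, B. van Bloemen Waanders and O. Ghattas. Fast algorithms for Bayesian uncertainty quantification in large-scale linear inverse problems based on low-rank partial Hessian approximations. *SIAM J. Sci. Comput.* 33, 2011.

[4] W. Förstner and B. Moonen. A metric for covariance matrices. In *Geodesy: The Challenge of the 3rd Millennium*, pp. 299–309. Springer, 2003.

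[5] G. Golub and W. Kahan. Calculating the singular values and pseudo-inverse of a matrix. *J. SIAM Ser. B Numer. Anal.* 2, 1965.

[6] X. Huan, J. Jagalur and Y. Marzouk. Optimal experimental design: formulations and computations. *Acta Numerica* 33, 2024. arXiv:2407.16212.

[7] H. Li. Data-informed posterior approximation for Bayesian linear inverse problems. arXiv:2605.20770, 2026.

[8] G. Meurant and P. Tichý. Approximating the extreme Ritz values and upper bounds for the $A$-norm of the error in CG. *Numer. Algorithms* 82, 2019. Numbering follows arXiv:1810.02127.

[9] A. K. Saibaba, J. Chung and K. Petroske. Uncertainty quantification in large Bayesian linear inverse problems using Krylov subspace methods. arXiv:1808.09066, version of May 2019.

[10] A. Spantini, A. Solonen, T. Cui, J. Martin, L. Tenorio and Y. Marzouk. Optimal low-rank approximations of Bayesian linear inverse problems. *SIAM J. Sci. Comput.* 37, 2015. arXiv:1407.3463.

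[11] A. M. Stuart. Inverse problems: a Bayesian perspective. *Acta Numerica* 19, 2010.

[12] H. Xun. Spectral and directional approximation in sparse variational Gaussian processes. arXiv:2612.24419, 2026.
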